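\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Br}{\mathcal{D}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\title{\Large\bf Asymptotically Efficient Distributed Convex Optimization\\ with a Learned Parameter,\\ When the Solution Is Differentiable in the Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network of $m$ agents minimizes an average of private convex costs over the intersection of private convex sets. The costs depend on an unknown parameter, which solves a second convex problem, and both problems are accessed through noisy subgradients. We give a distributed first-order algorithm whose error after $k$ rounds, multiplied by $\sqrt{mk}$, is asymptotically normal with a covariance that does not depend on the network. For Gaussian noise the algorithm is locally asymptotically minimax, even among centralized methods. We assume connected time-varying graphs with doubly stochastic weights, compact sets with a common interior point, and costs whose slopes are Lipschitz in the parameter. The true parameter is interior to a compact set, and the noise has bounded third moments and a covariance that is continuous at the solution. The only further requirement is that the two solutions be differentiable, at the true data alone, with respect to the parameter and to linear perturbations of the costs. Strong convexity, smoothness, independence of active constraints and active manifolds are not assumed. If the parameter includes the linear coefficients of the cost and enters with a Lipschitz gradient, then the optimal decision meets this requirement for almost every parameter value. Under the same hypotheses, a second output of the algorithm has expected objective error $O(1/k)$.
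\end{abstract}

\section{Introduction}

Agents that jointly solve an optimization problem often have to estimate its coefficients while they solve it. Kannan, Nedi\'c and Shanbhag~\cite{KNS} studied this situation for merely convex costs, agent-specific constraint sets and time-varying graphs. They added a learning step, in the manner of~\cite{JS}, to the projected consensus method of~\cite{NOP} and proved almost sure convergence. They left open whether the $O(1/k)$ rate of centralized, correctly specified stochastic approximation can be reached in their setting. Behind this lies a more basic question: how much accuracy is lost to the unknown parameter, and how much to the network and to the privacy of the constraints?

Convexity alone does not give the rate $1/k$. Hinder and Jiang~\cite{HJ} show that the guarantee $o(k^{-1/2})$ for a fixed convex problem cannot be improved in general, even in dimension one. Yang and Lei~\cite{YL} obtain a mean squared error of order $1/(mk)$ with a learned parameter, for smooth, strongly convex, unconstrained problems on a fixed graph.

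An exact answer needs a limit distribution as well as a rate. For a single agent and smooth unconstrained problems, the optimal limit is attained by estimating the slope~\cite{Venter,LR} or by averaging the iterates~\cite{PJ}. Duchi and Ruan~\cite{DR} treat smooth nonlinear programs under a constraint qualification and second-order conditions. The most general result that we know is due to Davis, Drusvyatskiy and Jiang~\cite{DDJ}. It allows nonsmooth and nonconvex problems, provided that the solution lies on a smooth active manifold with additional regularity properties. Limit theorems for networks are available for unconstrained problems~\cite{BFH} and for common linear constraints~\cite{ZCL}. These analyses all linearize the dynamics on a smooth piece of the problem near the solution. A general convex problem has no such piece.

The optimal covariance itself involves much less. It is built from the noise covariances and the derivative of the solution with respect to the data. We show that, for convex problems under the standing assumptions of Section~\ref{sec:alg}, the existence of this derivative at the true data is enough to attain it. Our main result, Proposition~\ref{prop:main}, is that the estimate $\hat x_i^k$ of every agent satisfies
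\begin{equation}\label{eq:intro}
\sqrt{mk}\,(\hat x_i^k-x^*)\ \Rightarrow\ \mathcal N\big(0,\ J\Sigma J+SJ_h\Sigma_hJ_hS^T\big).
\end{equation}
Here $J$ and $S$ are the derivatives of the optimal decision with respect to a linear perturbation of the cost and to the parameter, $J_h$ is the analogue of $J$ for the learning problem, and $\Sigma,\Sigma_h$ are the noise covariances. The second term is the price of learning. The network and the privacy of the constraints cost nothing at this order. Under Gaussian noise no algorithm does better in the local minimax sense (Proposition~\ref{prop:opt}). We also obtain the objective rate $O(1/k)$ asked for in~\cite{KNS} (Proposition~\ref{prop:rate}).

If the parameter includes the linear coefficients of the cost and enters with a Lipschitz gradient, then $J$ and $S$ exist for almost every parameter value (Proposition~\ref{prop:ae}). This is a direct use of the Alexandrov--Mignot theorem~\cite{Mignot}. Generic and random linear perturbations have been used for related purposes in~\cite{BDL,DDJ,ADS}. To our knowledge, (\ref{eq:intro}) is new at this generality even for one agent and a known parameter. It needs a new algorithm: we give an example that satisfies our assumptions and on which averaged stochastic gradient descent, with the usual polynomial stepsizes, is not even $\sqrt k$-consistent.

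Several ingredients are borrowed. We use dual averaging~\cite{Nesterov} in its distributed form~\cite{DAW}, restarts~\cite{JN}, a treatment of constraints close to the reduction of Cutkosky and Orabona~\cite{CO}, an estimated slope~\cite{Venter}, and a correction in the style of Le Cam's one-step estimator~\cite[Sec.~5.7]{vdV}. The last step of the key proof is Minty's monotonicity device~\cite{Minty}. The new elements are a mirror map whose gain vanishes by itself in the directions where the problem is infinitely stiff, and a linearization of time averages (Lemma~\ref{lem:key}) that does not linearize individual subgradients.

Section~\ref{sec:problem} states the problem, and Section~\ref{sec:alg} gives the assumptions and the algorithm. Section~\ref{sec:basic} derives the basic inequalities. Section~\ref{sec:main} proves the rate, the limit theorem and its optimality. Section~\ref{sec:end} discusses limitations.

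\section{Problem Formulation and Motivation}\label{sec:problem}

There are $m$ agents, linked in round $k$ by an undirected graph $\mathcal G^k$. Agent $i$ owns a cost $f_i(x,\theta)$ and a set $X_i\subset\R^n$. A learning metric $h$ and a set $\Theta\subset\R^p$ are common to all agents. With $f=\frac1m\sum_if_i$ and $X=\bigcap_iX_i$, the task is to find
\begin{equation}\label{eq:problem}
x^*\in\argmin_{x\in X}f(x,\theta^*),\qquad \theta^*\in\argmin_{\theta\in\Theta}h(\theta).
\end{equation}
This is the problem of~\cite{KNS}, with the sum replaced by an average. In one round an agent may project once onto $X_i$ and once onto $\Theta$, draw one noisy subgradient of $f_i$ and one of $h$, and exchange a message with its neighbors.

To describe how the solution responds to errors in the data, put
\[
X^*(u,\theta)=\argmin_{x\in X}\{f(x,\theta)-\ip ux\},\qquad
\Theta^*(u)=\argmin_{\theta\in\Theta}\{h(\theta)-\ip u\theta\}.
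\]
We call $u$ a \emph{tilt}, and write $y(u,\theta)$ for the point of least norm in $X^*(u,\theta)$.

\medskip\noindent{\bf An ideal benchmark:} Suppose that all samples are pooled, and let $\bar w$ and $\bar\beta$ be the average errors of the two oracles. A planner who could solve the two perturbed problems exactly would choose $\hat\theta\in\Theta^*(-\bar\beta)$ and then $y(-\bar w,\hat\theta)$. Our aim is to let every agent reproduce this decision up to $o_P(k^{-1/2})$, using each sample once.

\section{Assumptions and Algorithm}\label{sec:alg}

Norms are Euclidean or spectral, $\Pi_Y$ is the projection onto $Y$, and $N_Y$ is the normal cone of $Y$.

\begin{assumption}[Graphs and weights]\label{as:graph}
Every $\mathcal G^k$ is connected. The weights $a_i^{j,k}$ form a doubly stochastic matrix. They are at least $\eta>0$ when $i=j$ or $\{i,j\}$ is an edge, and zero otherwise.
\end{assumption}

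On vectors with zero sum, these matrices have norm at most some $\lambda<1$ that depends only on $m$ and $\eta$. This follows from the spanning-tree estimate in the proof of~\cite[Lemma~2]{KNS}. Also, a message that every informed agent forwards reaches all agents within $m-1$ rounds. We call this a \emph{broadcast}.

\begin{assumption}[Sets]\label{as:sets}
The sets $X_i$ and $\Theta$ are compact and convex, with diameters at most $D$. Both $X$ and $\Theta$ contain a ball of radius $r>0$, and $\theta^*$ is interior to $\Theta$.
\end{assumption}

\begin{assumption}[Objectives]\label{as:obj}
For $\theta\in\Theta$, the function $f_i(\cdot,\theta)$ is convex on $\R^n$, and its subgradients at points of $X_i$ have norm at most $G$. The same holds for $h$ on $\R^p$ and $\Theta$. For $x,x'\in X_i$ and $\theta,\theta'\in\Theta$,
\[
|f_i(x,\theta)-f_i(x',\theta)-f_i(x,\theta')+f_i(x',\theta')|\le L\|x-x'\|\,\|\theta-\theta'\|.
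\]
\end{assumption}

The last inequality holds if $\nabla_xf_i$ is Lipschitz in $\theta$, as in~\cite{KNS}.

\begin{assumption}[Oracles]\label{as:noise}
Given the past, each oracle answer has a subgradient at the query point as its mean. Its error, denoted $w_i$ for $f_i$ and $\beta_i$ for $h$, has a conditional third absolute moment bounded by a constant.
\end{assumption}

\begin{assumption}[Differentiable solutions]\label{as:diff}
There are matrices $J$, $S$ and $J_h$ such that, as $u\to0$ and $\theta\to\theta^*$,
\begin{align}
\sup_{x\in X^*(u,\theta)}\|x-x^*-Ju-S(\theta-\theta^*)\|&=o(\|u\|+\|\theta-\theta^*\|),\label{eq:diff}\\
\sup_{\theta\in\Theta^*(u)}\|\theta-\theta^*-J_hu\|&=o(\|u\|).\label{eq:diffh}
\end{align}
\end{assumption}

The matrices are unknown and may be singular, and no rate is assumed for the remainders. Condition~(\ref{eq:diffh}) holds with $J_h=\nabla^2h(\theta^*)^{-1}$ if $h$ is strongly convex and $\nabla h$ is differentiable at $\theta^*$. The next assumption is used only to identify the limit distribution.

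\begin{assumption}[Noise covariances]\label{as:cov}
The $2m$ errors of a round are conditionally independent. Their conditional covariances are functions of the query that are continuous at $(x^*,\theta^*)$ and at $\theta^*$, respectively, with values $\Sigma_i$ and $\Sigma_h$ there. We put $\Sigma=\frac1m\sum_i\Sigma_i$.
\end{assumption}

The agents need to know $m$ and one common number
\[
\Lambda\ge5mG\kappa,\qquad\text{where }\kappa=1+2D/r .
\]

\noindent{\bf A run:} The inputs are a center $c\in X_1$, an orthonormal basis, a tilt $u$, a parameter $\theta\in\Theta$ and a length $K$. Write $[s]_l$ for the coordinates of $s$ in the given basis, and define
\[
\Psi(s)=\tfrac13\sum_l\big|[s]_l\big|^3,\qquad \phi=\nabla\Psi,\qquad [\phi(s)]_l=[s]_l\,\big|[s]_l\big| .
\]
Starting from $s_i^0=0$, agent $i$ computes, for $t=0,\dots,K-1$,
\begin{equation}\label{eq:run}
\begin{aligned}
x_i^t&=c-K^{-1/2}\phi(s_i^t),\qquad z_i^t=\Pi_{X_i}(x_i^t),\\
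g_i^t&=\big(\text{oracle answer for }f_i\text{ at }(z_i^t,\theta)\big)-u+\Lambda\nu_i^t,\\
s_i^{t+1}&=\textstyle\sum_ja_i^{j}s_j^t+K^{-1/2}g_i^t .
\end{aligned}
\end{equation}
Here $a_i^j$ are the weights of the current round, and $\nu_i^t$ is the unit vector along $x_i^t-z_i^t$, or zero if $x_i^t=z_i^t$. The output of agent $i$ is $c_i^+=\frac1K\sum_{t<K}z_i^t\in X_i$.

\medskip\noindent{\bf An epoch:} Fix any $c_1\in X_1$ and $\theta_1\in\Theta$. In epoch $q=1,2,\dots$, put $K=K_q=2^q$ and $\varepsilon=K^{-1/20}$. Agent~1 broadcasts $c_q$ and $\theta_q$, and two phases follow.
\begin{enumerate}
\item[(i)] \emph{Calibration.} The agents perform $1+n+p$ runs of length $\lceil\sqrt K\rceil$, with center $c_q$ and the standard basis. The tilt and parameter of these runs are $(0,\theta_q)$, then $(\varepsilon e_l,\theta_q)$ for $l\le n$, and $(0,\Pi_\Theta(\theta_q+\varepsilon e_l))$ for $l\le p$. Agent~1 subtracts its first output from the others and divides by $\varepsilon$. This gives the columns of an $n\times n$ matrix, whose symmetric part is $\hat J$, and of an $n\times p$ matrix $\hat S$. It broadcasts $\hat J$, $\hat S$ and an orthonormal eigenbasis of $\hat J$.
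\item[(ii)] \emph{Main run.} The agents perform a run of length $K$, with center $c_q$, the eigenbasis of $\hat J$, tilt $0$ and parameter $\theta_q$. The output of agent~1 is $c_{q+1}$.
\end{enumerate}

\noindent{\bf Learning:} In the same rounds, the agents apply the same procedure to $h$, with every local set equal to $\Theta$ and no parameter. Its centers are the points $\theta_q$ used above, and its calibration produces $\hat J_h$.

\medskip\noindent{\bf The estimates:} Of the first $k$ rounds, $k'=k-O(\sqrt k)$ belong to main runs. Let $\bar z_i$ and $\bar\theta$ be the averages of $z_i^t$ and $\theta_q$ over these rounds. Let $\bar g_i=\frac1{k'}\sum_q\sqrt{K_q}\,s_{i,q}$, where $s_{i,q}$ is the latest value of $s_i$ in main run $q$. Define $\bar z_i^h$ and $\bar g_i^h$ in the same way for the learning procedure. With the latest calibration, agent $i$ reports
\begin{equation}\label{eq:est}
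\hat\theta_i^k=\Pi_\Theta\big(\bar z_i^h-\hat J_h\bar g_i^h\big),\qquad
\hat x_i^k=\Pi_{X_i}\big(\bar z_i-\hat J\bar g_i+\hat S(\hat\theta_i^k-\bar\theta)\big).
\end{equation}

The choice of $\phi$ has the following motivation. Kinks and constraint boundaries make the iterates oscillate in directions of $\ker J$. Our analysis needs the gain in these directions to tend to zero on the scale $1/K$, while remaining large enough to hold the iterates in place. How slowly it should tend to zero depends on the unknown remainder in~(\ref{eq:diff}). In~(\ref{eq:run}), coordinate $l$ has gain $2|[s]_l|/K$, which is $o(1/K)$ exactly when that coordinate has moved by $o(K^{-1/2})$. Each eigenvector of $\hat J$ is close either to the kernel or to the range of $J$. The gains therefore adjust themselves, and the rank of $J$ is never estimated.

\section{Basic Properties of the Algorithm}\label{sec:basic}

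Assumptions~\ref{as:graph}--\ref{as:diff} are in force from now on. The letter $C$ denotes constants that may depend on the problem and on $\Lambda$, but not on the time or on the inputs of a run. Every statement also applies to the learning procedure, which is the special case without a parameter.

For $\|u\|\le G$ and $\theta\in\Theta$, let $F=f(\cdot,\theta)-\ip u\cdot$ and define
\[
\Phi_{u,\theta}(x)=F(\Pi_Xx)-\min_XF+G\dist(x,X),\qquad \Phi_*=\Phi_{0,\theta^*}.
\]
This function is nonnegative and $3G$-Lipschitz on $\R^n$, and convex on $X$.

\subsection{Iterate Relations}

Consider one run with $\|u\|\le G$, and write $\Phi=\Phi_{u,\theta}$. Let $\mathcal F_t$ be the history before its round $t$. Put $\gamma_i^t=\E[g_i^t\mid\mathcal F_t]$, so that $g_i^t=\gamma_i^t+w_i^t$. Let $s^t,g^t,\gamma^t,w^t$ denote averages over the agents, and put
\[
x^t=c-K^{-1/2}\phi(s^t),\qquad \delta^t=\max_i\|x_i^t-x^t\|,\qquad d^t=\sqrt K\max_i\|s_i^t-s^t\|.
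\]
Double stochasticity gives $s^{t+1}=s^t+K^{-1/2}g^t$. Also $d^t\le\sum_{\tau<t}\lambda^{t-1-\tau}\sum_i\|g_i^\tau\|$, so that $\E[(d^t)^3\mid\mathcal F_0]\le C$. If $\hat P$ is the identity, or the projection onto the span of some of the basis vectors, then the formula for $\phi$ gives
\begin{equation}\label{eq:disagree}
K\|\hat P(x_i^t-x^t)\|\le\big(2\|\hat Ps^t\|+K^{-1/2}d^t\big)\,d^t .
\end{equation}
Let $\Br(s',s)=\Psi(s')-\Psi(s)-\ip{\phi(s)}{s'-s}$. The second derivative of $|\cdot|^3/3$ is $2$-Lipschitz, so
\begin{equation}\label{eq:taylor}
\Big|\Br(s+a,s)-\sum_l\big|[s]_l\big|\,[a]_l^2\Big|\le\tfrac13\|a\|^3 .
\end{equation}

\begin{lemma}\label{lem:step}
There is a constant $C_0$ such that, for all $y\in X$ and $t<K$,
\[
\ip{\gamma^t}{x^t-y}\ge\Phi(x^t)-\Phi(y)-C_0\delta^t .
\]
\end{lemma}

\begin{proof}
We first recall the interior-point bound (cf.~\cite{NOP})
\begin{equation}\label{eq:reg}
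\dist(x,X)\le\kappa\max_i\dist(x,X_i)\qquad(x\in\R^n).
\end{equation}
Let $\epsilon$ be the maximum on the right, let $z=\Pi_{X_1}x$, and let $x^\circ$ be the center of a ball of radius $r$ in $X$. The point $z$ is within $2\epsilon$ of every $X_i$. Hence $(rz+2\epsilon x^\circ)/(r+2\epsilon)$ lies in every $X_i$. It is within $2\epsilon D/r$ of $z$, which proves~(\ref{eq:reg}).

Drop the index $t$ and put $F_i=f_i(\cdot,\theta)-\ip u\cdot$. The vector $\gamma_i-\Lambda\nu_i$ is a subgradient of $F_i$ at $z_i$, of norm at most $2G$, and $\ip{\nu_i}{x_i-y}\ge\dist(x_i,X_i)$. Therefore
\[
\ip{\gamma_i}{x_i-y}\ge F_i(z_i)-F_i(y)+(\Lambda-2G)\dist(x_i,X_i).
\]
Projections are nonexpansive, so
\begin{equation}\label{eq:query}
\|z_i-\Pi_Xx\|\le\delta+\dist(x,X).
\end{equation}
Thus $F_i(z_i)\ge F_i(\Pi_Xx)-2G(\delta+\dist(x,X))$. By~(\ref{eq:reg}), $\sum_i\dist(x_i,X_i)\ge\dist(x,X)/\kappa-\delta$. Average over $i$ and use $\Lambda-2G\ge3mG\kappa$. Replacing $x_i$ by $x$ on the left costs at most $(2G+\Lambda)\delta$.
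\end{proof}

\begin{lemma}\label{lem:energy}
Let $y=y(u,\theta)$, $b=\sqrt K(c-y)$, $B=1+\|b\|^{3/2}$ and
\[
e^t=\ip{\gamma^t}{x^t-y}+C_0\delta^t\ \ge\ \Phi(x^t).
\]
Conditionally on $\mathcal F_0$, for all $t\le K$, all $R>0$ and all $i$,
\[
\E\|s^t\|^3\le CB,\quad
\Prob\Big(\max_{t\le K}\|s^t\|^3>R\Big)\le\frac{CB}R,\quad
\sum_{t<K}\E[e^t+\delta^t]\le CB,\quad
\E\Phi(c_i^+)\le\frac{CB}K .
\]
\end{lemma}

\begin{proof}
The inequality $e^t\ge\Phi(x^t)$ is Lemma~\ref{lem:step}. By Young's inequality, there is $C_1$ such that
\[
W(s):=\Psi(s)-\ip bs+C_1\|b\|^{3/2}\ge\|s\|^3/(6\sqrt n).
\]
We have $\nabla W(s^t)=-\sqrt K(x^t-y)$. Hence (\ref{eq:taylor}) and Assumption~\ref{as:noise} give
\begin{equation}\label{eq:W}
\E[W(s^{t+1})\mid\mathcal F_t]\le W(s^t)-e^t+\zeta^t,\qquad \zeta^t=C_0\delta^t+C(1+\|s^t\|)/K .
\end{equation}
Let $\sigma^3=\max_{t\le K}\E\|s^t\|^3$, which is finite. By~(\ref{eq:disagree}), both $\E\delta^t$ and $\E\zeta^t$ are at most $C(1+\sigma)/K$. Summing~(\ref{eq:W}) gives $\sigma^3\le C(B+\sigma)$, so $\sigma^3\le CB$. The same sum then gives the third bound. The process $W(s^t)+\E[\sum_{t\le\tau<K}\zeta^\tau\mid\mathcal F_t]$ is a nonnegative supermartingale with mean at most $CB$, and its maximal inequality gives the second bound.

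Finally, put $\bar\pi=\frac1K\sum_t\Pi_Xx^t$. Convexity on $X$ and~(\ref{eq:query}) give
\[
\Phi(c_i^+)\le\Phi(\bar\pi)+3G\|c_i^+-\bar\pi\|\le\frac CK\sum_{t<K}\big(\Phi(x^t)+\delta^t\big),
\]
and the fourth bound follows from the third.
\end{proof}

\subsection{Consequences of Differentiability}

A \emph{modulus} is a bounded nondecreasing function $\omega$ with $\omega(0+)=0$. Since $X$ is bounded, (\ref{eq:diff}) gives a modulus with
\begin{equation}\label{eq:modulus}
\|y(u,\theta)-x^*-Ju-S(\theta-\theta^*)\|\le\varrho\,\omega(\varrho),\qquad\varrho=\|u\|+\|\theta-\theta^*\|,
\end{equation}
for all $u\in\R^n$ and $\theta\in\Theta$. In particular, $\|y(u,\theta)-x^*\|\le C\varrho$.

The map $u\mapsto y(u,\theta^*)$ selects subgradients of a convex conjugate, so it is cyclically monotone. Its derivative $J$ inherits this property, and is therefore symmetric and positive semidefinite~\cite[Sec.~24]{Rock}. Let $P$ be the orthogonal projection onto $\ker J$, let $Q=I-P$, and let $J^+$ be the pseudoinverse of $J$.

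\begin{lemma}\label{lem:growth}
\begin{enumerate}
\item[(a)] If $\|u\|,\|v\|\le G$, then $\Phi_{u,\theta}(x)\ge\ip v{x-y(u+v,\theta)}$ for all $x\in\R^n$.
\item[(b)] $\|x-x^*\|^2\le C\Phi_*(x)$ for all $x\in\bigcup_iX_i$.
\item[(c)] $\Phi_{0,\theta}\le2\Phi_*+C\|\theta-\theta^*\|^2$ and $\Phi_*\le2\Phi_{0,\theta}+C\|\theta-\theta^*\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $y'=y(u+v,\theta)$. Its optimality gives $F(\Pi_Xx)-F(y')\ge\ip v{\Pi_Xx-y'}$. Add $G\dist(x,X)\ge\ip v{x-\Pi_Xx}$ and use $F(y')\ge\min_XF$.

(b) By (a), $\Phi_*(x)\ge\ip v{x-x^*}-C\|v\|^2$. Take $v=\tau(x-x^*)$ with $\tau=\min\{1/(2C),G/D\}$.

(c) It suffices to consider $x\in X$. Put $y=y(0,\theta)$. By Assumption~\ref{as:obj},
\begin{align*}
\Phi_{0,\theta}(x)&\le\Phi_*(x)-\Phi_*(y)+L\|\theta-\theta^*\|\,(\|x-x^*\|+\|y-x^*\|),\\
\Phi_*(x)&\le\Phi_{0,\theta}(x)+L\|\theta-\theta^*\|\,\|x-x^*\|.
\end{align*}
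By (b), $L\|\theta-\theta^*\|\|x'-x^*\|\le\frac12\Phi_*(x')+C\|\theta-\theta^*\|^2$ for every $x'\in X$. Both claims follow.
\end{proof}

The next lemma shows that, near $x^*$, the subgradients and constraint normals of each individual agent can jump only in directions close to $\ker J$. Write $\mathcal T_i(z,\theta)=\partial_xf_i(z,\theta)+N_{X_i}(z)$.

\begin{lemma}\label{lem:mult}
\begin{enumerate}
\item[(a)] For $\|u\|\le G$ and $\theta\in\Theta$, there are $\mu_i\in\mathcal T_i(y(u,\theta),\theta)$ with $\frac1m\sum_i\mu_i=u$ and $\|\mu_i\|\le mG\kappa$. Fix such vectors $\mu_i^*$ for $(u,\theta)=(0,\theta^*)$.
\item[(b)] There is a modulus $\omega_1$ such that, whenever $z\in X_i$, $a\in\mathcal T_i(z,\theta)$ and $\|a\|\le G+\Lambda$,
\[
\|Q(a-\mu_i^*)\|\le\omega_1(\|z-x^*\|+\|\theta-\theta^*\|).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $y=y(u,\theta)$. Since $X$ has an interior point, the subdifferential sum rule gives $\mu_i=a_i+n_i$ with mean $u$, where $a_i\in\partial_xf_i(y,\theta)$ and $n_i\in N_{X_i}(y)$. With $x^\circ$ as in Lemma~\ref{lem:step}, $r\|n_i\|\le\ip{n_i}{y-x^\circ}$. Summing gives $r\sum_i\|n_i\|\le D\|\sum_in_i\|\le2mGD$.

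(b) By compactness, it suffices to show that $J(a-\mu_i^*)=0$ for every limit $a$ of such vectors as $(z,\theta)\to(x^*,\theta^*)$. By Assumption~\ref{as:obj}, the subgradient inequality passes to the limit:
\[
f_i(x,\theta^*)-f_i(x^*,\theta^*)\ge\ip a{x-x^*}\qquad(x\in X_i).
\]
Add the corresponding inequalities for $\mu_j^*$, $j\ne i$. This gives $\Phi_*(x)\ge\ip v{x-x^*}$ on $X$, where $v=(a-\mu_i^*)/m$. Since $\Phi_*\ge0$, the same holds with $\tau v$ in place of $v$ for $\tau\in[0,1]$. Thus $x^*\in X^*(\tau v,\theta^*)$, and (\ref{eq:diff}) forces $Jv=0$.
\end{proof}

\section{Rate of Convergence and Asymptotic Efficiency}\label{sec:main}

We begin with the rate. The exponent $3/2$ in Lemma~\ref{lem:energy} is smaller than $2$. This makes the restarts stable whatever the constant in Lemma~\ref{lem:growth}(b) is.

\begin{proposition}[Rate of convergence]\label{prop:rate}
Let Assumptions~\ref{as:graph}--\ref{as:diff} hold. Then
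\begin{equation}\label{eq:centers}
\E\|\theta_q-\theta^*\|^2+\E\Phi_*(c_q)\le C/K_q .
\end{equation}
Moreover, if $c_i(k)$ is the output of agent $i$ from the last main run completed by round $k$, then
\[
\E\Big[\,|f(c_i(k),\theta^*)-f(x^*,\theta^*)|+\dist(c_i(k),X)+\|c_i(k)-x^*\|^2\Big]=O(1/k).
\]
\end{proposition}

\begin{proof}
Suppose first that the parameter supplied to main run $q$ satisfies $\E\|\theta_q-\theta^*\|^2\le C/K_q$. Put $\alpha_q=K_q\E\Phi_*(c_q)$. By Lemma~\ref{lem:growth}(b) and~(\ref{eq:modulus}), the vector $b$ of this run satisfies $\E\|b\|^2\le C(1+\alpha_q)$. Lemma~\ref{lem:energy}, Lemma~\ref{lem:growth}(c) and Jensen's inequality give
\[
K_q\,\E\Phi_*(c_i^+)\le C(1+\alpha_q^{3/4})\qquad\text{for every }i .
\]
With $i=1$ this gives $\alpha_{q+1}\le C(1+\alpha_q^{3/4})$, so $(\alpha_q)$ is bounded.

The learning procedure has no parameter, so this argument applies to it unconditionally. With Lemma~\ref{lem:growth}(b), it gives the bound on $\theta_q$ supposed above. This proves~(\ref{eq:centers}).

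The function $f(\cdot,\theta^*)$ is Lipschitz on bounded sets. Hence the quantity in the last claim is at most $C\,\E\Phi_*(c_i(k))$. The last completed main run has length of order $k$, which finishes the proof.
\end{proof}

\begin{lemma}\label{lem:calib}
As $q\to\infty$, $\hat J\to J$ and $\hat S\to S$ in probability.
\end{lemma}

\begin{proof}
Consider a calibration run with tilt $\varepsilon a$ and parameter $\theta=\Pi_\Theta(\theta_q+\varepsilon a')$, where $a$ and $a'$ are coordinate vectors or zero. Since $\theta^*$ is interior, (\ref{eq:centers}) gives $\theta=\theta^*+\varepsilon a'+o_P(\varepsilon)$. The run has length $K'=\lceil\sqrt K\rceil$, and $\|b\|\le D\sqrt{K'}$. For large $q$, Lemma~\ref{lem:energy} therefore gives
\[
\E\Phi_{\varepsilon a,\theta}(c_1^+)\le CK^{-1/8}=o(\varepsilon^2).
\]
Put $\tilde x=x^*+\varepsilon(Ja+Sa')$ and fix $\tau>0$. Apply Lemma~\ref{lem:growth}(a) with $v$ of length $\tau\varepsilon$ along $c_1^+-\tilde x$. By~(\ref{eq:modulus}),
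\[
\|c_1^+-\tilde x\|\le\frac{\Phi_{\varepsilon a,\theta}(c_1^+)}{\tau\varepsilon}+\|y(\varepsilon a+v,\theta)-\tilde x\|\le\|J\|\tau\varepsilon+o_P(\varepsilon).
\]
As $\tau$ is arbitrary, $c_1^+=\tilde x+o_P(\varepsilon)$. Now take difference quotients and use the symmetry of $J$.
\end{proof}

We come to the key lemma. For a smooth unconstrained problem, the relation $x^t-y(0,\theta_q)\approx J\gamma^t$ holds at each step. Here $\gamma^t$ need not even tend to zero, so (\ref{eq:diff}) cannot be applied to it. The relation nevertheless holds after summation.

\begin{lemma}[Linearization of time averages]\label{lem:key}
In main run $q$, put $K=K_q$ and $y_q=y(0,\theta_q)$. As $q\to\infty$,
\[
\max_{T\le K}\ \E\Big\|\sum_{t<T}\big(x^t-y_q-J\gamma^t\big)\Big\|=o(\sqrt K).
\]
\end{lemma}

\begin{proof}
Fix any sequence of times $T=T(K)\le K$. Define
\[
\xi^t=\sqrt K(x^t-y_q)=b-\phi(s^t),\qquad
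A^t=\frac1{\sqrt K}\sum_{\tau<t}\gamma^\tau,\qquad M^t=\frac1{\sqrt K}\sum_{\tau<t}w^\tau,
\]
so that $s^t=A^t+M^t$. We must show that
\[
Z:=JA^T-\frac1K\sum_{t<T}\xi^t
\]
tends to zero in $L^1$. By~(\ref{eq:centers}), $b$ is bounded in $L^2$. Lemma~\ref{lem:energy}, (\ref{eq:disagree}) and Burkholder's inequality~\cite{HH} then give the following bounds, uniformly in $K$ and $t$:
\begin{itemize}
\item $s^t$, $A^t$ and $M^t$ are bounded in $L^3$, while $\xi^t$ and $K\delta^t$ are bounded in $L^{3/2}$;
\item $\max_t(\|s^t\|+\|M^t\|+\|\xi^t\|)=O_P(1)$, and $\sum_{t<K}\E e^t\le C$.
\end{itemize}
In particular $Z$ is bounded in $L^{3/2}$, so it suffices to prove convergence in probability.

Put $Y(v)=\sqrt K\,\big(y(v/\sqrt K,\theta_q)-y_q\big)$. By~(\ref{eq:modulus}), for each fixed $R$,
\begin{equation}\label{eq:Y}
\sup_{\|v\|\le R}\|Y(v)-Jv\|\le\epsilon_R:=2R'\omega(R'/\sqrt K),\qquad R'=R+\sqrt K\|\theta_q-\theta^*\|.
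\end{equation}
The variable $\epsilon_R$ is bounded in $L^2$ and tends to zero in probability, hence in $L^{3/2}$. We always take $K$ so large that $R\le G\sqrt K$.

Let $\hat P$ project onto the span of the basis vectors that belong to the $\dim\ker J$ smallest eigenvalues of $\hat J$, and let $\hat Q=I-\hat P$. These matrices are $\mathcal F_0$-measurable. By Lemma~\ref{lem:calib}, $\|\hat P-P\|\to0$ in probability, and hence in every $L^a$ with $a<\infty$.

\medskip\noindent\emph{Step 1: the kernel coordinates vanish.}
Lemma~\ref{lem:growth}(a) gives $K\Phi_{0,\theta_q}(x^t)\ge\ip v{\xi^t-Y(v)}$. Taking $v\in\ker J$ of length $R$ along $P\xi^t$, we obtain
\[
\|P\xi^t\|\le K\Phi_{0,\theta_q}(x^t)/R+\epsilon_R .
\]
The time average of $K\,\E\Phi_{0,\theta_q}(x^t)$ is bounded. So is its value at $t=0$, by~(\ref{eq:centers}) and Lemma~\ref{lem:growth}(c). Let $K\to\infty$ and then $R\to\infty$. It follows that $\E\|P\xi^t\|$ tends to zero at $t=0$ and in time average. Next,
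\[
\|\hat Ps^t\|^2\le\sqrt n\,\|\hat P\phi(s^t)\|\le\sqrt n\,\big(\|P\xi^0\|+\|P\xi^t\|+\|\hat P-P\|\,\|s^t\|^2\big).
\]
Therefore the numbers $\pi_t=\E\|P\xi^t\|+\E\|\hat Ps^t\|^2$ satisfy
\begin{equation}\label{eq:kernel}
\pi_0\to0,\qquad\frac1K\sum_{t<K}\pi_t\to0 .
\end{equation}

Fix an integer $N\ge2$. In each interval $[jK/N,(j+1)K/N)$, $1\le j<N$, choose a time that minimizes $\pi_t$. Keep the chosen times that are smaller than $T$, and add $0$ and $T$. This gives a deterministic partition $0=t_0<t_1<\cdots$ of $[0,T]$ into at most $N$ windows, each of length at most $2K/N$. By~(\ref{eq:kernel}), $\pi_{t_j}\to0$ at every left endpoint. For $t\in[t_j,t_{j+1})$, write $j(t)=j$ and $t'=t_j$. Let $\Delta_j$ denote the increment over window $j$.

In the rest of the proof, $o(1)$ and $o_P(1)$ refer to $K\to\infty$ with $N$ fixed, and $C$ does not depend on $N$. We call a variable $V$ \emph{negligible} if
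\[
\lim_{N\to\infty}\limsup_{K\to\infty}\Prob(\|V\|>\tau)=0\qquad\text{for every }\tau>0 .
\]
A martingale sum is negligible if the sum of its conditional variances is. To see this, stop it before that sum exceeds a small level and apply Chebyshev's inequality.

\medskip\noindent\emph{Step 2: the drift in the range of $J$ has small increments.}
Apply Lemma~\ref{lem:step} with $y=y(v/\sqrt K,\theta_q)$. The optimality of $y$ gives $\Phi_{0,\theta_q}(y)\le\ip v{Y(v)}/K$. Hence
\[
K^{-1/2}\ip{\gamma^t}{Y(v)}=\ip{\gamma^t}{x^t-y_q}-\ip{\gamma^t}{x^t-y}\le e^t+\ip v{Y(v)}/K .
\]
Let $t_j\le t\le t_{j+1}$, put $a=A^t-A^{t_j}$, and let $\mathcal E_j$ be the sum of $e^\tau$ over window $j$. Summing and using~(\ref{eq:Y}), we get, simultaneously for all $\|v\|\le R$,
\[
\ip a{Jv}\le\mathcal E_j+\tfrac2N\ip v{Jv}+\epsilon_R(\|a\|+R).
\]
On the event $N\|a\|\le4R$ we may take $v=Na/4$, which gives
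\[
\ip a{Ja}\le\tfrac8N\big[\mathcal E_j+\epsilon_R(\|a\|+R)\big].
\]
Since $a$ is bounded in $L^3$, the complementary event contributes at most $CN/R$ to $\E\ip a{Ja}$. Also $\E[\epsilon_R(\|a\|+R)]\to0$ by H\"older's inequality. Let $K\to\infty$ and then $R\to\infty$. Using $\|Qa\|^2\le C\ip a{Ja}$ and $\hat Q\to Q$, we obtain, uniformly in $t$,
\[
\E\|\hat Q(A^t-A^{t_j})\|^2\le\tfrac CN\,\E\mathcal E_j+o(1).
\]
Now $\sum_j\E\mathcal E_j\le C$ and $\E\|M^t-M^{t'}\|^2\le C/N$. Together with Step~1, this yields
\begin{equation}\label{eq:osc}
\sum_j\E\|\hat Q\Delta_jA\|^2+\frac1K\sum_{t<T}\E\|s^t-s^{t'}\|^2\le\frac CN+o(1).
\end{equation}
Since $\|\xi^t-\xi^{t'}\|\le2\|s^t-s^{t'}\|\max_\tau\|s^\tau\|$, it follows that
\begin{equation}\label{eq:oscxi}
\frac1K\sum_{t<T}\|\xi^t-\xi^{t'}\|^2\quad\text{is negligible.}
\end{equation}

\medskip\noindent\emph{Step 3: monotonicity survives the disagreement between agents.}
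In a main run, $\gamma_i^t\in\mathcal T_i(z_i^t,\theta_q)$ and $\|\gamma_i^t\|\le G+\Lambda$. Moreover, $\E\|z_i^t-x^*\|\le\E\|x_i^t-x^*\|\to0$ uniformly in $t$. Lemma~\ref{lem:mult}(b) and $\sum_i\mu_i^*=0$ give
\begin{equation}\label{eq:tangent}
\max_t\E\|\hat Q(\gamma_i^t-\mu_i^*)\|^3\to0,\qquad\max_t\E\|\hat Q\gamma^t\|^2\to0 .
\end{equation}
Let $\|v\|\le R$ and $y=y(v/\sqrt K,\theta_q)$, and let $\mu_i$ be the vectors of Lemma~\ref{lem:mult}(a) at $y$. Monotonicity of $\mathcal T_i(\cdot,\theta_q)$ gives $\ip{\gamma_i^t-\mu_i}{z_i^t-y}\ge0$. Also
\[
\ip{\gamma_i^t-\mu_i}{x_i^t-z_i^t}\ge(\Lambda-G-mG\kappa)\|x_i^t-z_i^t\|\ge0 .
\]
Add these two inequalities, replace $x_i^t$ by $x^t$, and average over $i$. We obtain
\begin{equation}\label{eq:mono}
\Big\langle\frac{\gamma^t}{\sqrt K}-\frac vK,\ \xi^t-Y(v)\Big\rangle\ge-\frac1m\sum_i\Big(\|\hat Q(\gamma_i^t-\mu_i)\|\,\delta^t+C\|\hat P(x_i^t-x^t)\|\Big).
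\end{equation}
By Lemma~\ref{lem:mult}(b), $\|\hat Q(\mu_i-\mu_i^*)\|\le C\|\hat Q-Q\|+\omega_1(CR'/\sqrt K)$. This bound does not depend on $v$ and tends to zero in $L^3$. For the first term on the right of~(\ref{eq:mono}), combine this with~(\ref{eq:tangent}) and the $L^{3/2}$ bound on $K\delta^t$. For the second, use~(\ref{eq:disagree}) and~(\ref{eq:kernel}). We conclude that the right side of~(\ref{eq:mono}) is at least $-\rho_R^t$ for all $\|v\|\le R$, where
\begin{equation}\label{eq:rho}
\rho_R^t\ge0,\qquad\sum_{t<K}\E\rho_R^t\to0 .
\end{equation}

\medskip\noindent\emph{Step 4: the oscillation within windows contributes nothing.}
We show that
\[
\mathcal I:=\frac1{\sqrt K}\sum_{t<T}\ip{\gamma^t}{\xi^t-\xi^{t'}}
\]
is bounded above by a negligible variable. The definition of $\Br$ gives
\[
\Br(s^{t+1},s^{t'})-\Br(s^t,s^{t'})=\Br(s^{t+1},s^t)-K^{-1/2}\ip{\xi^t-\xi^{t'}}{\gamma^t+w^t}.
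\]
Summing over $t$, we get
\begin{equation}\label{eq:I}
\mathcal I=\sum_{t<T}\Br(s^{t+1},s^t)-\sum_j\Br(s^{t_{j+1}},s^{t_j})-\frac1{\sqrt K}\sum_{t<T}\ip{\xi^t-\xi^{t'}}{w^t}.
\end{equation}
The last term is a martingale sum, and it is negligible by~(\ref{eq:oscxi}). To compare the other two terms, introduce the bilinear forms
\[
\Gamma_j(a,a')=\sum_l\big|[\hat Qs^{t_j}]_l\big|\,[a]_l[a']_l,\qquad\Gamma_j(a)=\Gamma_j(a,a).
\]

By~(\ref{eq:taylor}), the first sum in~(\ref{eq:I}) equals $\frac1K\sum_{t,l}|[s^t]_l|\,[g^t]_l^2+O_P(K^{-1/2})$. Replace $s^t$ here by $\hat Qs^{t'}$. The expected absolute change is at most $\frac CK\sum_t\E\|s^t-\hat Qs^{t'}\|\le CN^{-1/2}+o(1)$, by~(\ref{eq:osc}) and the choice of the $t_j$. Then replace $g^t$ by $w^t$. The change is at most
\[
\max_t\|s^t\|\cdot\frac1K\sum_t\|\hat Q\gamma^t\|\,(\|\gamma^t\|+2\|w^t\|),
\]
which is $o_P(1)$ by~(\ref{eq:tangent}). Thus
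\begin{equation}\label{eq:steps}
\sum_{t<T}\Br(s^{t+1},s^t)=\frac1K\sum_{t<T}\Gamma_{j(t)}(w^t)+\text{negligible}.
\end{equation}

For the second sum, put $s=s^{t_j}$. The divergence $\Br$ is a sum of nonnegative terms, one per coordinate, and it is convex in its first argument. Hence
\begin{align*}
\Br(s^{t_{j+1}},s)&\ge\Br(s+\hat Q\Delta_jM+\hat Q\Delta_jA,\ s)\\
&\ge\Br(s+\hat Q\Delta_jM,\ s)+\ip{\phi(s+\hat Q\Delta_jM)-\phi(s)}{\hat Q\Delta_jA}\\
&\ge\Gamma_j(\Delta_jM)-\tfrac13\|\Delta_jM\|^3-(2\|s\|+\|\Delta_jM\|)\,\|\Delta_jM\|\,\|\hat Q\Delta_jA\| .
\end{align*}
Burkholder's inequality gives $\sum_j\E\|\Delta_jM\|^3\le CN^{-1/2}$. The sum $\sum_j\|\Delta_jM\|\|\hat Q\Delta_jA\|$ is negligible, by the Cauchy--Schwarz inequality, $\sum_j\E\|\Delta_jM\|^2\le C$ and~(\ref{eq:osc}). The factors $2\|s\|+\|\Delta_jM\|$ are bounded by a single $O_P(1)$ variable that does not depend on $N$. Therefore
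\begin{equation}\label{eq:windows}
\sum_j\Br(s^{t_{j+1}},s^{t_j})\ge\sum_j\Gamma_j(\Delta_jM)-\text{negligible}.
\end{equation}

Finally, expanding the squares gives
\[
\frac1K\sum_{t<T}\Gamma_{j(t)}(w^t)-\sum_j\Gamma_j(\Delta_jM)=-\frac2{\sqrt K}\sum_{t<T}\Gamma_{j(t)}(M^t-M^{t'},w^t).
\]
This is a martingale sum with second moment at most $\frac CK\sum_t\E\big[\|s^{t'}\|^2\|M^t-M^{t'}\|^2\big]\le C/N$. With (\ref{eq:I})--(\ref{eq:windows}), this proves the claim of Step~4.

\medskip\noindent\emph{Step 5: conclusion.}
Fix $a\in\R^n$ and put $v_j=J^+\xi^{t_j}+a$. Then $\max_j\|v_j\|=O_P(1)$, uniformly in $N$. Since $P\xi^{t_j}=o_P(1)$, (\ref{eq:Y}) gives
\[
Jv_j=\xi^{t_j}+Ja+o_P(1),\qquad Y(v_j)=\xi^{t_j}+Ja+o_P(1).
\]
Inequality~(\ref{eq:mono}) holds pathwise for all $\|v\|\le R$, and $R$ is arbitrary. We may therefore use it with $v=v_j$ in window $j$. Summing over $t$ and using~(\ref{eq:rho}), we obtain
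\[
\sum_{t<T}\Big\langle\frac{\gamma^t}{\sqrt K}-\frac{v_{j(t)}}K,\ \xi^t-\xi^{t'}-Ja\Big\rangle\ge-o_P(1).
\]
Here the $o_P(1)$ error in $Y(v_j)$ is constant on window $j$, so it is multiplied only by $\Delta_jA-(t_{j+1}-t_j)v_j/K$, which is $O_P(1)$. By~(\ref{eq:oscxi}), the left side equals $\mathcal I-\ip Za+\frac TK\ip a{Ja}$ up to a negligible variable. Step~4 now gives
\[
\ip Za\le\ip a{Ja}+\text{negligible}.
\]
The variable $Z$ does not depend on $N$. Hence $\Prob(\ip Za>\ip a{Ja}+\tau)\to0$ for every $\tau>0$. Take $a=\pm\epsilon e_l$ and $\tau=\epsilon^2$. With probability tending to one, every coordinate of $Z$ is then at most $(\|J\|+1)\epsilon$ in absolute value. Since $\epsilon>0$ is arbitrary, $Z\to0$ in probability.
\end{proof}

Let $\bar w$ and $\bar\beta$ be the averages of the oracle errors over all agents and all rounds of main runs up to round $k$.

\begin{proposition}[Asymptotic normality]\label{prop:main}
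Let Assumptions~\ref{as:graph}--\ref{as:diff} hold. For every agent $i$, the estimates~(\ref{eq:est}) satisfy
\begin{equation}\label{eq:linear}
\hat\theta_i^k=\theta^*-J_h\bar\beta+o_P(k^{-1/2}),\qquad
\hat x_i^k=x^*-J\bar w-SJ_h\bar\beta+o_P(k^{-1/2}).
\end{equation}
If Assumption~\ref{as:cov} also holds, then
\[
\sqrt{mk}\,(\hat x_i^k-x^*)\Rightarrow\mathcal N(0,V^*),\qquad V^*=J\Sigma J+SJ_h\Sigma_hJ_hS^T .
\]
\end{proposition}

\begin{proof}
Consider the first $T$ rounds of main run $q$. We make three substitutions in Lemma~\ref{lem:key}.
\begin{itemize}
\item By~(\ref{eq:query}) and Lemma~\ref{lem:energy}, $\sum_t\E\|z_i^t-x^t\|\le C$.
\item We have $\sum_{t<T}\gamma^t=\sqrt{K_q}\,s^T-\sum_{t<T}w^t$, and $\sqrt{K_q}\,\E\|s_i^T-s^T\|\le C$.
\item By~(\ref{eq:modulus}) and~(\ref{eq:centers}), $\E\|y_q-x^*-S(\theta_q-\theta^*)\|=o(K_q^{-1/2})$.
\end{itemize}
Hence, uniformly in $T\le K_q$,
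\[
\E\Big\|\sum_{t<T}\big(z_i^t-x^*-S(\theta_q-\theta^*)+Jw^t\big)-J\sqrt{K_q}\,s_i^T\Big\|=o(\sqrt{K_q}).
\]
The lengths $K_q$ grow geometrically, so these errors sum to $o(\sqrt k)$ over the main runs begun by round $k$. Dividing by $k'$ gives
\begin{equation}\label{eq:identity}
\bar z_i-J\bar g_i-S(\bar\theta-\theta^*)=x^*-J\bar w+o_P(k^{-1/2}).
\end{equation}
By Lemma~\ref{lem:energy} and~(\ref{eq:centers}), $\bar g_i$ and $\bar\theta-\theta^*$ are $O_P(k^{-1/2})$. So are $\bar w$ and $\bar\beta$. Lemma~\ref{lem:calib} therefore allows us to replace $J$ and $S$ by $\hat J$ and $\hat S$ on the left of~(\ref{eq:identity}).

For the learning procedure this gives the first expansion in~(\ref{eq:linear}), since $\theta^*$ is interior to $\Theta$. Adding $\hat S(\hat\theta_i^k-\theta^*)$ gives the second expansion for the argument of $\Pi_{X_i}$ in~(\ref{eq:est}). By~(\ref{eq:diff}), that argument is within $o_P(k^{-1/2})$ of $y(-\bar w,\hat\theta_i^k)$. This point lies in $X_i$, so the projection is at least as close to it. This proves~(\ref{eq:linear}).

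The queries in the main runs converge in probability to the solutions. Under Assumption~\ref{as:cov}, the time average of the conditional covariances of $Jw^t+SJ_h\beta^t$ therefore converges in probability to $V^*/m$, where $\beta^t$ is the average of the $\beta_i^t$. The third moment bound gives Lyapunov's condition. The martingale central limit theorem~\cite[Cor.~3.1]{HH} completes the proof.
\end{proof}

We now show that $V^*$ cannot be improved. Fix a problem that satisfies Assumptions~\ref{as:graph}--\ref{as:obj} and~\ref{as:diff}. For $\mathbf u=(u_0,u_1,\dots,u_m)$, replace $h$ by $h-\ip{u_0}\cdot$ and $f_i$ by $f_i-\ip{u_i}\cdot$, and let $x(\mathbf u)$ be a resulting solution of~(\ref{eq:problem}). Let each oracle return a fixed measurable subgradient selection of the original function, minus the tilt, plus independent centered Gaussian noise with nonsingular covariance $\Sigma_h$ or $\Sigma_i$. A loss $\ell\ge0$ is \emph{bowl-shaped} if its sublevel sets are convex and symmetric.

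\begin{proposition}[Optimality under Gaussian noise]\label{prop:opt}
In this model, let $\tilde x^k$ be produced by any algorithm that makes at most $k$ calls to each of the $2m$ oracles. It may be centralized and may know everything except $\mathbf u$. For every bowl-shaped $\ell$,
\[
\lim_{R\to\infty}\liminf_{k\to\infty}\sup_{\|\mathbf u\|\le R/\sqrt k}\E_{\mathbf u}\,\ell\big(\sqrt{mk}\,(\tilde x^k-x(\mathbf u))\big)\ \ge\ \E\,\ell\big(\mathcal N(0,V^*)\big).
\]
If $\ell$ is also bounded and continuous, then $\tilde x^k=\hat x_i^k$ attains equality.
\end{proposition}

\begin{proof}
Subtract the known subgradient from each oracle answer. What remains is a Gaussian vector with mean $-u_i$ or $-u_0$, whatever the query point. Thus $\tilde x^k$ is a possibly randomized estimator based on $k$ independent observations from a Gaussian location family. By Assumption~\ref{as:diff},
\[
x(\mathbf u)=x^*+J\bar u+SJ_hu_0+o(\|\mathbf u\|),\qquad\bar u=\frac1m\sum_{i=1}^mu_i .
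\]
The H\'ajek--Le Cam theorem~\cite[Thm.~8.11]{vdV} states that the local asymptotic minimax risk for a functional with derivative $\dot\psi$, in a model with nonsingular Fisher information $\mathsf I$ that is differentiable in quadratic mean, is at least the risk of $\mathcal N(0,\dot\psi\,\mathsf I^{-1}\dot\psi^T)$. Here $\dot\psi\,\mathsf I^{-1}\dot\psi^T=V^*/m$, which gives the inequality.

For the equality, let $\mathbf u=O(k^{-1/2})$ along any sequence. The corresponding laws are contiguous to those for $\mathbf u=0$. Hence (\ref{eq:linear}) remains valid, with the errors measured from the original subgradients. Under these laws, $\bar w+\bar u$ and $\bar\beta+u_0$ are independent centered Gaussian vectors with covariances $\Sigma/(mk')$ and $\Sigma_h/(mk')$. So $\sqrt{mk}\,(\hat x_i^k-x(\mathbf u))\Rightarrow\mathcal N(0,V^*)$ along every such sequence.
\end{proof}

For a broad class of models, condition~(\ref{eq:diff}) excludes only a null set of parameters.

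\begin{proposition}[Almost every parameter]\label{prop:ae}
Suppose that the sets and costs are as in Assumptions~\ref{as:sets} and~\ref{as:obj}, that $\theta=(\theta',\theta'')$ with $\theta''\in\R^n$, and that
\[
f(x,\theta)=f_0(x,\theta')+\ip{\theta''}x,
\]
where $f_0(x,\cdot)$ has an $H$-Lipschitz gradient for every $x\in X$. Then (\ref{eq:diff}) holds for Lebesgue almost every $\theta^*\in\Theta$.
\end{proposition}

\begin{proof}
The function $U(\theta)=\max_{x\in X}\{\frac H2\|\theta\|^2-f(x,\theta)\}$ is a maximum of convex functions, and so is convex on the interior of $\Theta$. For every $x\in X^*(0,\theta)$, the vector $H\theta-\nabla_\theta f(x,\theta)$ belongs to $\partial U(\theta)$, and its last block is $H\theta''-x$. The Alexandrov--Mignot theorem~\cite{Mignot} states that for almost every $\theta^*$ there is a matrix $U''$ with
\[
\sup_{a\in\partial U(\theta)}\|a-\nabla U(\theta^*)-U''(\theta-\theta^*)\|=o(\|\theta-\theta^*\|).
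\]
The last block of this relation gives~(\ref{eq:diff}) for $u=0$. The general case follows from $X^*(u,\theta)=X^*(0,(\theta',\theta''-u))$.
\end{proof}

\noindent{\bf Special cases:} Three consequences indicate the scope of the results. In each, the remaining assumptions of Proposition~\ref{prop:main} are understood.

\smallskip\noindent(i) {\bf One agent and a known parameter.} Let $f_0$ be any finite convex function and $X$ any convex body. For almost every vector $a$, the algorithm minimizes $f_0+\ip a\cdot$ over $X$ with limit law $\mathcal N(0,J\Sigma J)$. For example, $f_0'$ may be the identity plus a continuous, strictly increasing singular function. Then $f_0'$ is continuous but is Lipschitz on no interval, and there is no twice continuously differentiable piece on which to linearize.

\smallskip\noindent(ii) {\bf Smooth programs.} For twice continuously differentiable data, (\ref{eq:diff}) follows from independence of the active constraint gradients, strict complementarity and second-order sufficiency~\cite{Fiacco}. Condition~(\ref{eq:diff}) involves only $f$ and $X$. So these properties are needed only for some description of $X$, however its constraints are divided or duplicated among the agents.

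\smallskip\noindent(iii) {\bf Correctly specified network problems.} If $\theta^*$ is known, the learning procedure is omitted and the limit covariance is $J\Sigma J$. Every agent then has the asymptotic accuracy of a planner who knows all constraint sets and receives all $mk$ samples.

\medskip\noindent{\bf Averaging alone is not enough:} Let $m=n=1$ and $X=[-1,1]$, with no parameter. On $X$, let
\[
f'(x)=x+\psi(x),\qquad\psi(x)=\frac{|x|}{3\log(e/|x|)},\quad\psi(0)=0,
\]
and let the errors $w^k$ be independent and uniform on $\{-\frac13,\frac13\}$. Then $f''$ is continuous with values in $[\frac13,\frac53]$, and our assumptions hold with $x^*=0$ and $J=1$. The scheme of~\cite{KNS} reduces to projected stochastic gradient descent. Take stepsizes $\alpha_k=k^{-a}/2$ with any $a\in(\frac12,1)$.

The gradient step is increasing in $x$ and maps both endpoints into $X$, so the projection is never active. Thus $x^{k+1}=(1-\alpha_k\rho_k)x^k-\alpha_kw^k$, where $\rho_k\in[\frac23,\frac43]$ is a function of $x^k$. The recursions for the second and fourth moments give $\E(x^k)^2\asymp\alpha_k$ and $\E(x^k)^4=O(\alpha_k^2)$. By the Paley--Zygmund inequality, there is $c>0$ with $\Prob(|x^t|\ge c\sqrt{\alpha_t})\ge c$ for all large $t$. With probability bounded away from zero, this event occurs for a fixed fraction of the times $t\le k$, and then
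\[
\frac1k\sum_{t\le k}\psi(x^t)\ge\frac{c'k^{-a/2}}{\log k}
\]
for some $c'>0$. On the other hand, summation by parts gives
\[
\sum_{t\le k}f'(x^t)=\sum_{t\le k}\frac{x^t-x^{t+1}}{\alpha_t}-\sum_{t\le k}w^t=O_P(\sqrt k).
\]
Since $x=f'(x)-\psi(x)$ and $a<1$, the sequence $k^{-1/2}\sum_{t\le k}x^t$ is not tight.

\section{Concluding Remarks}\label{sec:end}

Under Assumptions~\ref{as:graph}--\ref{as:cov}, the cost of imperfect information in problem~(\ref{eq:problem}) is the single covariance term $SJ_h\Sigma_hJ_hS^T$. Time-varying communication and private constraints do not affect the limit law. The only local structure used is the differentiability that is needed to write this covariance down.

The results have limits. The constants in the $O(1/k)$ bound depend on the problem and on the network, and we give no rate for the remainders in~(\ref{eq:linear}). Optimality is proved for Gaussian noise. Compared with~\cite{KNS}, we also require third moments, a compact parameter set with an interior solution, a known bound for $\Lambda$, and two broadcasts per epoch from a designated agent. We claim nothing at parameters where the solution is not differentiable. It remains open whether the same efficiency can be attained for monotone games under differentiability alone.

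\end{document}
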